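\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{BN and ReLU Amplify the Gradient Variance by $\pi/(\pi-1)$ per Layer,
but Only up to a Sharp Depth of Order $\text{Width}^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paik and Choi showed that a layer combining batch normalization (BN) with ReLU
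multiplies the gradient variance by at least an explicit constant, which is
$\pi/(\pi-1)$ in the zero-centered case. They assumed that the inputs of the
layer are independent Gaussians. We first extend their bound to arbitrarily
dependent inputs, for weights with symmetric signs. We then consider a deep
network of width $d$ with Gaussian data, standard initialization and exact BN
statistics, and make no assumption on its hidden activations or gradients. We
prove that $L$ layers multiply the gradient variance by
$(1+o(1))(\pi/(\pi-1))^L$ up to depth $(c_*-\varepsilon)d^{1/4}$, where
$c_*=5.337\ldots$ is given in closed form. This constant is sharp: before depth
$(c_*+\varepsilon)d^{1/4}$, rare inputs capture a fixed share of the variance,
and the factor per layer falls below $\pi/(\pi-1)$ by a fixed amount.
\end{abstract}

\section{Introduction}

Batch normalization \cite{bn} fixes the variance of the forward signal in every
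layer, but it gives no such control over the backward signal. In a plain ReLU
network at initialization, the gradient grows exponentially on its way to the
input \cite{philipp,yang,luther}.

Paik and Choi \cite{paik} quantified this growth for a single layer of finite
width. Their main theorem bounds the growth factor from below by a constant
$C(R)$, where $R$ measures the mean of the inputs relative to their standard
deviation and $C(0)=\pi/(\pi-1)$. The proof takes the inputs to be independent
and Gaussian, and the incoming gradient to be independent of the other variables.

However, these conditions do not pass from one layer to the next. Hidden units
are dependent and not exactly Gaussian, and the gradient that reaches them is a
function of their values. Multiplying the one-layer factors therefore needs a
justification. Mean field theory gives the same constant for large batches
\cite{yang}, but it sends the width to infinity first, so it does not say for
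how many layers the constant is correct.

In this paper, we answer that question in the model of \cite{paik}, where BN has
no sampling error. Theorem~\ref{thm:one} removes the independence of the inputs
for every $R$. Theorem~\ref{thm:deep}, our main result, treats the whole network
at the standard initialization $R=0$, and identifies the depth at which the rate
$\pi/(\pi-1)$ stops being valid.

\section{How Long Gradient Explosion Keeps Its Rate}

We write $t_+=\ReLU(t)$, and $Z$ denotes a standard normal variable. A layer is
the map
\begin{equation}\label{eq:layer}
x^{n+1}_j=\gamma_j\,\frac{w_j\cdot (x^n)_+-\hat\mu_j}{\hat\sigma_j}+\beta_j ,
\end{equation}
where $w_j$ is the $j$th row of $W^n$, and $\hat\mu_j$ and $\hat\sigma_j^2>0$
are the exact mean and variance of $w_j\cdot(x^n)_+$ over the data. A bias
before BN would cancel. We denote the gradient with respect to $x^n$ by $g^n$.
As in \cite{paik}, backpropagation treats $\hat\mu_j,\hat\sigma_j$ as constants,
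and the quantities to be compared are
\begin{equation}\label{eq:ratio}
G=\frac{\sum_i\Var(x^n_i)\Var(g^n_i)}{\sum_j\Var(x^{n+1}_j)\Var(g^{n+1}_j)}
\qquad\text{and}\qquad
C(R)=\frac{\PP(Z+\sqrt2R>0)}{\Var\big((Z+\sqrt2R)_+\big)} .
\end{equation}
The variances in $G$ are taken with the weights fixed, and its denominator is
assumed positive and finite. Theorem~2.2 of \cite{paik} states that
$\E_wG\ge C(R)$ for independent inputs $x^n_i\sim N(\mu,\sigma^2)$ with
$R=\mu/(\sqrt2\sigma)$.

\begin{theorem}\label{thm:one}
Let $x^n\in\mathbb R^d$ have any joint law with marginals $N(\mu_i,\sigma_i^2)$,
where $\mu_i/(\sqrt2\sigma_i)=R$ for all $i$. Let $g^{n+1}$ be centered, have
uncorrelated coordinates, and be independent of the inputs and the weights. Let
$\Sigma$ be the covariance matrix of $(x^n)_+$, let $\Sigma_0$ be its diagonal
part, and let $p_j\propto\gamma_j^2\Var(g_j^{n+1})$ sum to one. Then
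\begin{equation}\label{eq:identity}
G=C(R)\sum_j p_j\,\frac{w_j^\top\Sigma_0w_j}{w_j^\top\Sigma w_j}.
\end{equation}
\begin{enumerate}
\item[(a)] If the inputs are pairwise independent, then $G=C(R)$ for every
weight matrix.
\item[(b)] If the law of each row is invariant under changing the sign of any
one entry, then $\E_wG\ge C(R)$. The inequality is strict if $\Sigma\ne\Sigma_0$
and the weights are almost surely nonzero.
\item[(c)] If the inputs are centered and perfectly correlated, $d\ge3$, and the
weights are i.i.d.\ centered Gaussians, then $\E_wG=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\begin{remark}
Part (a) replaces the lower and upper bounds of
\cite[Theorems 2.2 and 2.4]{paik} by an equality. Parts (b) and (c) correct
\cite[Theorem 2.8]{paik}, which asserts that $\E_wG\to\pi/(\pi+1)$ as
$d\to\infty$ for perfectly correlated inputs. In the notation of that proof,
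$\E[\hat\mu_j(P_j+N_j)]$ is set to zero, although
$\hat\mu_j=(P_j+N_j)/\sqrt{2\pi}$. The observations of \cite{paik} on trained
networks are not contradicted. By \eqref{eq:identity}, correlation does reduce
$G$ if training aligns the rows so that $w_j^\top\Sigma w_j>w_j^\top\Sigma_0w_j$.
\end{remark}

We now stack layers \eqref{eq:layer} of width $d$ at the standard
initialization: $\gamma_j=1$, $\beta_j=0$, and all weights are i.i.d.\ centered
Gaussians. The data $x^0$ is a centered Gaussian vector with unit variances. Its
coordinates may be correlated, provided that its covariance matrix has operator
norm at most $d^{0.01}$. We fix the convention $\ReLU'(0)=1/\sqrt2$, so that
$\ReLU'(t)^2+\ReLU'(-t)^2=1$ for all $t$.

If the network ends at layer $N$, we feed in a centered gradient $g^N$ with
identity covariance, independent of the data and the weights. All other
gradients are computed by backpropagation through the actual weights:
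$g^n=J_{n,N}^\top g^N$, where $J_{n,N}=\partial x^N/\partial x^n$. Writing
$\av{\cdot}$ for the average over the data with the weights fixed, we put
\[
G_{n,N}=\frac{\sum_i\Var(g_i^n)}{\sum_j\Var(g_j^N)}=\frac1d\av{\|J_{n,N}\|_F^2}.
\]
Differentiating through the BN statistics would not change $g^n$. The additional
terms are proportional to the means of $g_j^{n+1}$ and $g_j^{n+1}x_j^{n+1}$,
which vanish because $g^{n+1}$ is centered given $x^0$.

Define
\[
C=\frac{\pi}{\pi-1},\qquad \lambda=\log C,\qquad a=\frac1{4(\pi-1)},\qquad
\kappa=\frac{5\pi^2-8\pi-4}{(\pi-1)^2},
\]
\begin{equation}\label{eq:cstar}
c_*=\frac{\Gamma(1/4)^2}{3\sqrt\pi\,(2a^2\kappa\lambda)^{1/4}}=5.337\ldots,
\qquad L_*=c_*d^{1/4}.
\end{equation}

\begin{theorem}\label{thm:deep}
There are absolute constants $K,c_0>0$ such that, for every
$\varepsilon\in(0,1)$, the following hold with probability tending to one over
the weights as $d\to\infty$.
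\begin{enumerate}
\item[(a)] Simultaneously for all $0\le n\le N\le(1-\varepsilon)L_*$,
\[
\left|\frac{G_{n,N}}{C^{N-n}}-1\right|\le K(N-n)\,d^{-0.45}=O(d^{-1/5}).
\]
\item[(b)] There is a layer $N$ with $|N-L_*|\le\varepsilon L_*$ such that
\[
G_{n,N+1}\le(C-c_0)\,G_{n,N}\qquad\text{for all }n\le N .
\]
In particular, $G_{N,N+1}\le C-c_0$. At this layer, a set of inputs of
probability at most $1/d$ carries at least a fraction $c_0$ of the total
variance of $(x^N)_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:notation}--\ref{app:final}.
\end{proof}

\begin{corollary}
With probability tending to one, the ratio \eqref{eq:ratio} equals
$\pi/(\pi-1)+O(d^{-1/5})$ at every layer of a network of depth at most
$(1-\varepsilon)L_*$. For each fixed $\eta\in(0,c_0)$,
\[
d^{-1/4}\min\{N:|G_{N,N+1}-C|>\eta\}\longrightarrow c_*\quad\text{in probability.}
\]
\end{corollary}

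\begin{proof}
Every $x_i^n$ has unit variance, so in a network of depth $N$ the ratio
\eqref{eq:ratio} is $G_{n,N}/G_{n+1,N}$. Both claims now follow from
Theorem~\ref{thm:deep}.
\end{proof}

\subsection{Why the Rate Fails at Depth $d^{1/4}$}

We describe the mechanism informally here; the appendix contains the proofs. For
a given input, let $q_n$ be the squared norm of its centered activation vector
at layer $n$, scaled so that $\av{q_n}=1$. While the BN statistics stay near
their Gaussian values, $q_{n+1}$ is close to
\begin{equation}\label{eq:F}
F(q_n),\qquad\text{where}\quad F(q)=q+\frac{(\sqrt q-1)^2}{\pi-1}.
\end{equation}
Near the fixed point, $u_n=q_n-1$ follows
$u_{n+1}\approx u_n+au_n^2+\sqrt{\kappa/d}\,Z$. Far above it, $F(q)\approx Cq$.
Thus an input that escapes from the fixed point is amplified by the same factor
as the gradient.

A typical input is still near the fixed point after $O(d^{1/4})$ layers.
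However, a fraction $\exp(-Id^{1/4})$ of the inputs follows a prescribed
escaping path $u_n\approx d^{-1/4}U(nd^{-1/4})$, where
$I=\frac1{2\kappa}\int(U'-aU^2)^2$. If $U$ blows up at time $t$, these inputs
need a further $Id^{1/4}/\lambda$ layers to make up for their rarity. The
minimum of $t+I/\lambda$ over all paths is $c_*$.

At that depth the rare inputs change the normalization. For a symmetric variable
$x$ of unit variance, $\Var(x_+)=\frac12-\frac14(\E|x|)^2$. Moving variance into
the tail lowers $\E|x|$. ReLU then removes less variance, and BN restores it
with a smaller factor.

\section{Previous Analyses}

The closest result is that of Paik and Choi \cite{paik}. Theorem~\ref{thm:one}
uses their backpropagation formula and, like their proof, Jensen's inequality.
The same constant had been obtained by Luther and Seung \cite{luther} through an
informal argument supported by simulations.

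Yang et al.\ \cite{yang} computed the explosion rate at infinite width for each
fixed batch size, assuming gradient independence and convergence to a symmetric
fixed point. Their rate tends to $\pi/(\pi-1)$ as the batch grows. Their
Theorem~3.7 also shows that the eigenvalues governing norms and correlations at
that fixed point tend to $1$ and $\pi/(2(\pi-1))$. These are the linear parts of
our recursions \eqref{eq:qrec} and \eqref{eq:krec}. The depth $L_*$ comes from
the quadratic term and the finite-width noise, neither of which appears in that
linearization.

Labatie \cite{labatie} also worked with exact BN statistics. He split the growth
per layer into a contribution of the normalization and one of the nonlinearity,
explained how anisotropy of the signal increases the former, and observed in
experiments that deep signals become ill-conditioned and heavy-tailed.
Theorems~\ref{thm:one}(b) and \ref{thm:deep}(b) agree with this picture.

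At finite width, Joudaki et al.\ \cite{joudaki} proved concentration of the
forward Gram matrices under an ergodicity assumption, when the width is large
compared with the batch. Meterez et al.\ \cite{meterez} bounded the gradients of
normalized linear networks with orthogonal weights, and Soleymani et al.\
\cite{soleymani} studied the explosion of Lipschitz constants in normalized
networks. Without normalization, gradient fluctuations are governed by the ratio
of depth to width \cite{hanin}. To our knowledge, neither the scale $d^{1/4}$
nor a sharp range of validity for the rate $\pi/(\pi-1)$ has been established
before.

\section{Discussion}

We have shown that the rate $\pi/(\pi-1)$ needs no assumption on the hidden
layers up to depth $(1-o(1))L_*$, and that it fails near $L_*$. Several
questions remain open. Theorem~\ref{thm:deep}(b) locates the first failure of
the rate; it does not say that the explosion stops, and we do not know the rate
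at much larger depths. Our deep result concerns $R=0$ and exact statistics, and
a small minibatch may contain none of the rare inputs. Finally, the result is
asymptotic and we report no experiments. The last stage of the proof takes
$O(\log d)$ layers, which is not small compared with $d^{1/4}$ at practical
widths.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

Backpropagation gives
$g_i^n=\ReLU'(x_i^n)\sum_jg_j^{n+1}\gamma_jw_{ji}/\hat\sigma_j$, with
$\hat\sigma_j^2=w_j^\top\Sigma w_j$. By the definition of $C(R)$, we have
$\sigma_i^2\,\PP(x_i^n>0)=C(R)\Sigma_{ii}$. Therefore
\[
\Var(x_i^n)\Var(g_i^n)
=C(R)\sum_j\gamma_j^2\Var(g_j^{n+1})\frac{\Sigma_{ii}w_{ji}^2}{w_j^\top\Sigma w_j}.
\]
Summing over $i$ and using $\Var(x_j^{n+1})=\gamma_j^2$ proves
\eqref{eq:identity} and (a).

For (b), condition on the absolute values of the entries of a row $w$. Its signs
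are then independent and uniform. So $w^\top\Sigma_0w$ is fixed, while
$w^\top\Sigma w$ has mean $w^\top\Sigma_0w$ and variance
$4\sum_{i<k}\Sigma_{ik}^2w_i^2w_k^2$. Jensen's inequality for the strictly
convex function $1/t$ gives both claims.

For (c), write $x^n=Zt$ with a fixed vector $t$. Then
$(x^n)_+=Z_+t_++(-Z)_+(-t)_+$ lies in a fixed plane. If $P$ projects onto this
plane, each ratio in \eqref{eq:identity} is at least a positive constant times
$|(I-P)w_j|^2/|Pw_j|^2$. The numerator and denominator are independent, and
$\E|Pw_j|^{-2}=\infty$. \qed

\subsection{Notation and Standard Tools}\label{app:notation}

From now on, $d$ is large, and $K,c>0$ are absolute constants that may change
from line to line. We write w.h.p.\ for ``with probability tending to one''. By
scale invariance, we take the weights to have variance one. We use four standard
facts; see \cite{blm} for the first three and \cite{janson} for the last.

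\begin{enumerate}
\item[(T1)] An $\ell$-Lipschitz function of a standard Gaussian vector has
variance at most $\ell^2$. It deviates from its mean by more than $t$ with
probability at most $2e^{-t^2/(2\ell^2)}$.
\item[(T2)] (Bernstein.) An average of $d$ i.i.d.\ variables, bounded by $b$ and
of variance $\sigma^2$, deviates from its mean by more than $t$ with probability
at most $2e^{-cdt^2/(\sigma^2+bt)}$. For variables of subexponential norm at
most $K$ and $t\le1$, the bound is $2e^{-cdt^2}$.
\item[(T3)] (Marcinkiewicz--Zygmund.) Independent centered variables satisfy
$\|\sum X_i\|_p^2\le K_p\sum\|X_i\|_p^2$ for $p\ge2$. Hence an average of $d$
i.i.d.\ variables with $\|X_i\|_{40}\le K$ deviates from its mean by more than
$d^{-0.45}$ with probability $O(d^{-2})$.
\item[(T4)] (Consequences of Mehler's formula.) If $X,X'$ are jointly Gaussian
standard vectors with cross-covariance $\alpha I$, then
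$|\Cov(g(X),\phi(X'))|\le|\alpha|\sd(g)\sd(\phi)$. If $w$ is a standard Gaussian
vector, $P$ an orthogonal projection, $e$ a unit vector and $\phi$ an even
function, then $|\Cov(g(Pw),\phi(w\cdot e))|\le|Pe|^2\sd(g)\sd(\phi)$.
\end{enumerate}

Let $m=\E Z_+=1/\sqrt{2\pi}$ and $V=\Var(Z_+)=1/(2C)$. The first four moments of
$Z_+$ are $m,\frac12,2m,\frac32$. With $F$ as in \eqref{eq:F}, they give
\begin{equation}\label{eq:moments}
\E(\sqrt q\,Z_+-m)^2=VF(q),\qquad \Var\big((Z_+-m)^2/V\big)=\kappa .
\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:Fbounds}
\begin{gathered}
F(q)\ge c(1+q),\qquad F(q)\ge Cq-\sqrt q,\qquad 1+F(q)\le C(1+q),\\
|\sqrt{F(q)}-1|\le\sqrt C\,|\sqrt q-1| .
\end{gathered}
\end{equation}
The last one is the triangle inequality for the vectors
$(\sqrt q,(\sqrt q-1)/\sqrt{\pi-1})$ and $(1,0)$.

Let $V_n=\frac1d\sum_i\Var((x_i^n)_+)$. It is positive almost surely, since
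each $x_i^n$ has mean zero and variance one. Define the following functions of
the input:
\[
v^n=\frac{(x^n)_+-\av{(x^n)_+}}{\sqrt{dV_n}},\qquad s_n=|v^n|,\qquad
q_n=s_n^2,\qquad u_n=q_n-1 .
\]
Thus $\av{v^n}=0$ and $\av{q_n}=1$. The state of a layer is described by
\[
A_n=\av{v^n(v^n)^\top},\qquad \rho_n=\tr A_n^2,\qquad
\delta_n=\av{(s_n-1)^2}=2-2\av{s_n},
\]
\[
D_n=\max\{\delta_n,\ \rho_n^{2/3},\ d^{-0.6}\},\qquad f_n=\av{q_n\one_{q_n>d}} .
\]
Note that $\tr A_n=1$, $\|A_n\|\le\sqrt{\rho_n}\le D_n^{3/4}$ and
$f_n\le2\delta_n$.

Primes refer to a second, independent input passed through the same network. We
put $k_n=v^n\cdot v'^{\,n}$, so that $\rho_n$ is the average of $k_n^2$ over
both inputs. The symbols $\PP$ and $\E$ refer to the weights and both inputs
together. The $\sigma$-field $\mathcal F_n$ is generated by
$W^0,\dots,W^{n-1}$, and $\mathcal G_n$ by $\mathcal F_n$ and the two inputs.

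At the first layer, $V_0=V$, and $v^0$ is a centered $Kd^{-0.495}$-Lipschitz
function of a standard Gaussian vector. By (T1),
$\rho_0\le\|A_0\|\le Kd^{-0.99}$ and $\delta_0\le2\Var(s_0)\le Kd^{-0.99}$.
Hence $D_0=d^{-0.6}$. Applying (T1) to $s_0$, and to $k_0$ given a second input
with $s_0'\le2$, also gives
\begin{equation}\label{eq:init}
\PP(|u_0|>t)+\PP(|k_0|>t)\le Ke^{-cd^{0.99}t^2}\qquad(d^{-0.47}\le t\le1).
\end{equation}

\subsection{Estimates for One Neuron}

Condition on $\mathcal F_n$ and drop the subscript $n$. For a standard Gaussian
row $w$, put $h=w\cdot v^n$, $\tau^2=\av{h^2}=w^\top Aw$ and $M=\av{h_+}$. For
$v\in\mathbb R^d$, let
\[
Y(v)=\frac{(w\cdot v)_+-M}{\tau},\qquad \tilde Y(v)=(w\cdot v)_+-m .
\]
A subscript $j$ means that $w$ is the $j$th row of $W^n$. Then
$\hat\sigma_j^2=dV_n\tau_j^2$ and
\begin{equation}\label{eq:next}
x_j^{n+1}=\frac{h_j}{\tau_j},\qquad
V_{n+1}=\frac1d\sum_j\av{Y_j(v^n)^2},\qquad
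v_j^{n+1}=\frac{Y_j(v^n)}{\sqrt{dV_{n+1}}}.
\end{equation}
Write $\chi=\tau^2-1$ and $\Delta=M-m$.

\begin{lemma}\label{lem:neuron}
Suppose $D\le10^{-4}$. With expectations over $w$, the following hold.
\begin{enumerate}
\item[(i)] $\|\chi\|_8+\|\Delta\|_2\le KD^{3/4}$, $\ \|\tau^{-2}\|_{80}\le K$,
and $\|Y(v)^2\|_{40}\le K(1+|v|^2)$.
\item[(ii)] If $P$ projects onto the span of two fixed vectors $v,v'$, then
\[
\big|\E[Y(v)Y(v')-\tilde Y(v)\tilde Y(v')]\big|\le K(1+|v|)(1+|v'|)(D+\tr PA).
\]
\item[(iii)] The variable $\av{Y(v^n)^2}$ lies in $[0,1]$. Its mean is
$V+m^2\delta+O(D^{3/2})$ and its variance is $O(D^{3/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In an eigenbasis of $A$, we have $\tau^2=\sum_i\ell_iZ_i^2$, where
$\sum\ell_i=1$ and $\ell_i\le\ell:=10^{-3}$. So $\E\chi=0$, and
$\|\chi\|_8\le K\sqrt\rho$ by (T3). Concavity of the logarithm gives
\[
\E e^{-t\tau^2}=\prod_i(1+2t\ell_i)^{-1/2}\le(1+2t\ell)^{-500}.
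\]
Integrating against $t^{79}\,dt$ bounds $\E\tau^{-160}$. Since $0\le M\le\tau$,
every fixed moment of $M$ is bounded, and H\"older's inequality gives the bound
on $Y(v)^2$.

Write $v^n=se$ with $|e|=1$. Since $\av h=0$, we have
$M=\frac12\av{s|w\cdot e|}$, so $\E\Delta=-m\delta/2$. Let
$B=\av{s\,ee^\top}$. The inputs with $s<\frac12$ have probability at most
$4\delta$, and all others satisfy $s\le2s^2$. Hence $B\preceq2A+B_0$, where
$B_0\succeq0$ and $\tr B_0\le2\delta$. Applying the second part of (T4) to each
pair of inputs,
\[
\Var(M)\le\tfrac14\|B\|_F^2\le(\sqrt\rho+\delta)^2\le4D^{3/2}.
\]

(ii) Abbreviate $Y=Y(v)$ and $Y'=Y(v')$, and likewise for $\tilde Y$. The
identity $\tau^{-2}=1-\chi+\chi^2\tau^{-2}$ gives
\begin{equation}\label{eq:expand}
\begin{aligned}
YY'-\tilde Y\tilde Y'={}&-\Delta(\tilde Y+\tilde Y')-\chi\tilde Y\tilde Y'\\
&+\Delta^2+\chi\Delta(\tilde Y+\tilde Y'-\Delta)
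+(\tilde Y-\Delta)(\tilde Y'-\Delta)\chi^2\tau^{-2}.
\end{aligned}
\end{equation}
By (i) and H\"older's inequality, the second line has expectation
$O((1+|v|)(1+|v'|)D^{3/2})$. For any function $g$ of $Pw$, (T4) gives
\[
|\E g\chi|\le\sqrt2\,\|g\|_2\tr PA,\qquad
|\E g\Delta|\le\|g\|_2\big(\delta+\tfrac12\tr PB\big)\le\|g\|_2(2\delta+\tr PA).
\]
These inequalities bound the first line.

(iii) We have $\av{Y(v^n)^2}=\av{h_+^2}/\tau^2-Y(0)^2$. The first term has mean
$\frac12$ by the symmetry $w\mapsto-w$. By \eqref{eq:expand} with $v=v'=0$, the
second has mean $m^2+2m\E\Delta+O(D^{3/2})=m^2(1-\delta)+O(D^{3/2})$.

Next, $\av{Y(v^n)^2}=(\varphi/\tau)^2$, where
$\varphi=\av{(h_+-M)^2}^{1/2}\le\tau$. The function $\varphi$ is
$\|A\|^{1/2}$-Lipschitz in $w$, and $|\varphi/\tau-\varphi|\le|\chi|$. Thus
$\Var(\varphi/\tau)\le KD^{3/4}$ by (T1). Squaring is $2$-Lipschitz on $[0,1]$,
which finishes the proof.
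\end{proof}

\subsection{Estimates for One Layer}

\begin{lemma}\label{lem:layer}
There is an absolute constant $D_*\in(0,10^{-4}]$ such that, w.h.p., the
following hold for all $N\le3L_*$ with $D_0,\dots,D_N\le D_*$.
\begin{enumerate}
\item[(a)] $V_{N+1}=V+m^2\delta_N+O(D_N^{7/6})$.
\item[(b)] $D_{N+1}\le C(1+KD_N^{1/4})D_N\le2D_N$.
\item[(c)] $f_{N+1}\ge C(1-KD_N^{1/4})f_N\ge1.4f_N$.
\item[(d)] For every $n\le N$ there is $\vartheta\in[0,2D_N^{3/4}]$ such that
\[
\frac{G_{n,N+1}}{G_{n,N}}=\frac{1-\vartheta+O(D_N^{3/2}+d^{-0.45})}{2V_N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\mathcal F_N$, and write $D=D_N$ and $q=q_N$. Each estimate below
fails with conditional probability $O(1/d)$. There are $O(d^{1/2})$ pairs
$(n,N)$, so a union bound applies. Recall that $D^{3/4}\ge d^{-0.45}$.

\emph{The variance.} Apply Lemma~\ref{lem:neuron}(iii) and (T2) with
$t=D^{7/6}$. The exponent is at least $cdD^{19/12}\ge cd^{0.05}$. This proves
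(a), and in particular $V_{N+1}=V+O(D)$.

\emph{The norms.} Let $\hat q=\frac1{dV}\sum_jY_j(v^N)^2$, so that
$q_{N+1}=(1+O(D))\hat q$. By \eqref{eq:moments},
Lemma~\ref{lem:neuron}(i)--(ii) and (T3), each input satisfies
\[
|\hat q-F(q)|\le(1+q)(KD^{3/4}+\zeta),\qquad\text{where }\zeta\ge0
\text{ and }\E_{W^N}\zeta^{40}\le Kd^{-20}.
\]
For any $\mathcal F_N$-measurable probability measure $\mu$ on the inputs,
Markov's inequality gives $\int\zeta^{40}d\mu\le d^{-19}$ except with
probability $K/d$.

First let $\mu$ have density $(1+q)/2$ with respect to the data. Then
$\av{(1+q)\zeta^2}\le2D^{3/2}$. Since $F(q)\ge c(1+q)$, it follows that
$\av{(\sqrt{\hat q}-\sqrt{F(q)})^2}\le KD^{3/2}$. The last bound in
\eqref{eq:Fbounds} now yields
\begin{equation}\label{eq:delta}
\sqrt{\delta_{N+1}}\le\sqrt{CD}+KD^{3/4}.
\end{equation}
Next, if $f_N>0$, let $\mu$ have density $q\one_{q>d}/f_N$. Then
$\mu(\zeta>d^{-0.45})\le1/d$. By \eqref{eq:Fbounds}, every other input with
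$q>d$ has $q_{N+1}\ge C(1-KD^{3/4})q>d$. Since $C>1.46$, this proves (c) for
small $D_*$.

\emph{The correlations.} View $y_j=Y_j(v^N)$ as a vector of norm at most one in
$L^2$ of the data. In the Hilbert--Schmidt norm,
\[
\sqrt{\rho_{N+1}}=V_{N+1}^{-1}\Big\|\frac1d\sum_jy_j\otimes y_j\Big\|_{\rm HS}.
\]
The distance of this average from $\E[y\otimes y]$ has second moment at most
$1/d$, and changing one row changes it by at most $2/d$. By the bounded
differences inequality \cite{blm}, it is at most $d^{-0.47}$ except with
probability $e^{-cd^{0.06}}$.

Let $\Pi$ be the projection that subtracts the data mean. As positive operators,
\[
\E[y\otimes y]\preceq1.1\,\Pi\,\E[h_+\otimes h_+]\,\Pi
+\E[y\otimes y;\ \tau^{-2}>1.1].
\]
The last term has trace at most $KD^{3/2}$ by Chebyshev's inequality. The kernel
of $\E[h_+\otimes h_+]$ is $m^2s_Ns_N'+\Cov(h_+,h_+')$. Here
$\av{(\Pi s_N)^2}\le\delta_N$, and $|\Cov(h_+,h_+')|\le V|k_N|$ by (T4). The
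Hilbert--Schmidt norm is monotone on positive operators, so for small $D_*$,
\[
\sqrt{\rho_{N+1}}\le V_{N+1}^{-1}\big(1.1V\sqrt{\rho_N}+KD+d^{-0.47}\big)
\le1.2D^{3/4}.
\]
Since $1.2^{4/3}<C$, this and \eqref{eq:delta} prove (b).

\emph{The gradients.} Let $\Theta_N=\mathrm{diag}(\ReLU'(x^N))$, and put
\[
G^+_{n,N}=\frac1d\av{\|\Theta_NJ_{n,N}\|_F^2},\qquad
S=\frac{\Theta_NJ_{n,N}J_{n,N}^\top\Theta_N}{d\,G^+_{n,N}},
\]
so that $\tr\av S=1$. The chain rule gives
\[
G_{n,N+1}=\frac{G^+_{n,N}}{V_N}\cdot\frac1d\sum_j\frac{w_j^\top\av Sw_j}{\tau_j^2},
\qquad
G^+_{n,N+1}=\frac{G^+_{n,N}}{V_N}\cdot\frac1d\sum_j
\frac{\av{\ReLU'(h_j)^2\,w_j^\top Sw_j}}{\tau_j^2}.
\]
The summands are bounded in $L^{40}$ by Lemma~\ref{lem:neuron}(i). Expanding
$\tau^{-2}$ as before, those of the first sum have mean
$1-\vartheta+O(D^{3/2})$, where $\vartheta=2\tr(\av SA_N)\in[0,2D^{3/4}]$. By
the symmetry $w\mapsto-w$, those of the second sum have exactly half this mean.
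Thus (T3) gives
\[
G_{n,N+1}=\frac{G^+_{n,N}}{V_N}\big(1-\vartheta+O(D^{3/2}+d^{-0.45})\big),\qquad
G^+_{n,N+1}=\big(\tfrac12+O(d^{-0.45})\big)G_{n,N+1}.
\]
The second relation also holds for $n=N+1$, by (T3) applied to
$\av{\ReLU'(h_j)^2}$. Moreover, $G^+_{0,0}=\frac12$. By induction on $N$, all
these quantities are positive. Combining the first relation with the second one
from the preceding layer proves (d).
\end{proof}

To follow rare inputs, we need an estimate with a much smaller failure
probability. Call a quantity \emph{negligible} if it is at most
$Ke^{-cd^{0.26}}$. This property survives taking square roots and multiplying by
$e^{O(d^{1/4})}$.

\begin{lemma}\label{lem:compare}
Condition on $\mathcal F_n$ and suppose $D_n=d^{-0.6}$. Fix $v,v'$, possibly
equal, and let $P$ project onto their span. Except with negligible probability,
\[
\Big|\frac{\sum_jY_j(v)Y_j(v')}{dV_{n+1}}
-\frac{\sum_j\tilde Y_j(v)\tilde Y_j(v')}{dV}\Big|
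\le K(1+|v|)(1+|v'|)(d^{-0.56}+\tr PA_n).
\]
\end{lemma}

\begin{proof}
Put $X=(YY'-\tilde Y\tilde Y')/((1+|v|)(1+|v'|))$ and
$\omega=|\tau-1|+|\Delta|$. Both $\tau$ and $M$ are $d^{-0.225}$-Lipschitz in
$w$, and their means are within $Kd^{-0.45}$ of $1$ and $m$. By (T1),
$\|\omega\|_4\le Kd^{-0.225}$, and the event
\[
E=\{\omega\le d^{-0.09},\ |Pw|^2\le d^{0.27}\}
\]
fails with probability at most $Ke^{-cd^{0.27}}$. We may therefore assume that
$E$ holds for all rows.

On $E$, we have $|Y-\tilde Y|\le2\omega(1+|\tilde Y|)$, so
$|X|\le K\omega(1+|Pw|^2)$. Thus $X\one_E$ is bounded by $Kd^{0.18}$ and has
variance at most $Kd^{-0.45}$. Its mean is $O(d^{-0.6}+\tr PA_n)$, by
Lemma~\ref{lem:neuron}(ii) and $\|X\|_2\le K$. Apply (T2) with $t=d^{-0.56}$.
The exponent is at least
\[
\frac{c\,d^{-0.12}}{d^{-0.45}+d^{-0.38}}\ge cd^{0.26}.
\]
This proves the claim with $V$ in place of $V_{n+1}$.

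Lemma~\ref{lem:neuron}(iii) and (T2) give $V_{n+1}=V+O(d^{-0.56})$ except with
probability $2e^{-cd^{0.33}}$. Also,
$|\frac1d\sum_j\tilde Y_j\tilde Y_j'|\le K(1+|v|)(1+|v'|)$ except with
probability $2e^{-cd}$. So we may replace $V$ by $V_{n+1}$.
\end{proof}

\subsection{Following Individual Inputs}

Define
\[
\xi_{n+1}=\frac1{\sqrt d}\sum_j\Big(\frac{\tilde Y_j(v^n)^2}{V}-F(q_n)\Big),
\qquad r_n=\frac{(v^n)^\top A_nv^n}{q_n}\le\|A_n\|,
\]
with $r_n=0$ if $q_n=0$. Given $\mathcal G_n$, the summands of $\xi_{n+1}$ are
i.i.d.\ and centered, with subexponential norm at most $K(1+q_n)$. If
$|u_n|\le d^{-0.2}$, their variance is $\kappa+o(1)$ by \eqref{eq:moments}. In
that case, Taylor expansion of their cumulant generating function gives
\begin{equation}\label{eq:cgf}
\psi_n(z):=\log\E[e^{z\xi_{n+1}}\mid\mathcal G_n]=\tfrac12(\kappa+o(1))z^2,\quad
\psi_n'(z)=\kappa z+o(1),\quad \psi_n''(z)=\kappa+o(1),
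\end{equation}
uniformly for bounded $z$. The primes in \eqref{eq:cgf} denote derivatives.

We use one stopping time for the input and one for the network. With
$\bar L=\lceil2L_*\rceil$, let
\begin{align*}
T&=\min\{n:\ |u_n|>d^{-0.2}\ \text{ or }\ r_n>d^{-0.56}\},\\
\nu&=\min\{n:\ D_n>d^{-0.6}\ \text{ or }\ \av{\one_{T<n}}>1/d\ \text{ or }\ n=\bar L\}.
\end{align*}
Here $T$ is a $(\mathcal G_n)$-stopping time and $\nu\ge1$ is an
$(\mathcal F_n)$-stopping time. For $n<\nu$, every input has $r_n\le d^{-0.45}$.

\begin{lemma}\label{lem:paths}
\begin{enumerate}
\item[(a)] Except with negligible probability, $|k_n|\le d^{-1/3}$ for all
$n\le\nu\wedge T\wedge T'$.
\item[(b)] There is an event $\mathcal E$ with negligible complement on which
$|u_0|\le d^{-0.36}$ and, for all $n<\nu$,
\begin{equation}\label{eq:qrec}
q_{n+1}=F(q_n)+\frac{\xi_{n+1}}{\sqrt d}+O\big((1+q_n)(d^{-0.56}+r_n)\big),
\qquad |\xi_{n+1}|\le(1+q_n)d^{0.14}.
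\end{equation}
On $\mathcal E$, we also have $q_n\in[\frac12,2]$ for $n\le T\wedge\nu$, and
$T<\nu$ implies $|u_T|>d^{-0.2}$.
\item[(c)] W.h.p., either $\nu=\bar L$ or $f_\nu\ge\frac12d^{-0.6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $n<\nu\wedge T\wedge T'$ and $|k_n|\le d^{-1/3}$. The unit vectors
$e,e'$ along $v^n,v'^{\,n}$ have inner product $\alpha=O(d^{-1/3})$. The
projection onto their span therefore satisfies
$P\preceq2(ee^\top+e'e'^\top)$, so $\tr PA_n\le4d^{-0.56}$. Using
$t_+=(t+|t|)/2$ and (T4),
\[
\E_w[\tilde Y(v^n)\tilde Y(v'^{\,n})]
=m^2(s_n-1)(s_n'-1)+\tfrac14k_n(1+O(|\alpha|)).
\]
Since $m^2<V$ and $1/(4V)<0.74$, Lemma~\ref{lem:compare} and (T2) give, for
$t\le1$,
\begin{equation}\label{eq:krec}
|k_{n+1}|\le\tfrac34|k_n|+|u_nu_n'|+t+Kd^{-0.56},
\end{equation}
except with conditional probability $2e^{-cdt^2}$ plus a negligible term. Take
$t=d^{-0.36}$. Since $|u_nu_n'|\le d^{-0.4}$, the claim follows by induction
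from \eqref{eq:init}.

(b) The bound on $u_0$ and \eqref{eq:qrec} follow from \eqref{eq:init},
Lemma~\ref{lem:compare} with $v=v'$, and (T2). They imply
$|u_n|\le2d^{-0.2}$ for $n\le T\wedge\nu$.

It remains to bound $r_n$ when $n\le T$ and $n<\nu$. Fix the weights and the
first input. By (a) and Markov's inequality, outside a negligible event, the
second inputs with $T'\ge n$ and $|k_n|>d^{-1/3}$ have probability at most
$1/d$. Those with $T'<n$ have probability at most $1/d$, because $n<\nu$. On
these two sets we use $k_n^2\le2q_n'\le4(s_n'-1)^2+4$. Since $q_nr_n$ is the
average of $k_n^2$ over the second input,
\[
q_nr_n\le d^{-2/3}+4\delta_n+8/d\le Kd^{-0.6}.
\]
Hence $r_n\le d^{-0.56}$, and an exit before $\nu$ must be caused by $|u_n|$.

(c) By \eqref{eq:cgf} and a Chernoff bound, $|\sum_{i<n}\xi_{i+1}|\le d^{0.19}$
for all $n\le T\wedge\nu$, except with probability $Ke^{-cd^{0.13}}$. Work on
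this event and on $\mathcal E$. Suppose $n\le\nu$ and $|u_i|\le d^{-0.305}$ for
all $i<n$. Then $T\ge n$ by (b), and summing \eqref{eq:qrec} gives
\[
|u_n|\le d^{-0.36}+d^{-0.31}+K\bar L(d^{-0.61}+d^{-0.56})\le d^{-0.305}.
\]
By induction, $T\ge\nu$ and $|u_n|\le d^{-0.305}$ for all $n\le\nu$. Apply this
to both inputs, and use \eqref{eq:init} and \eqref{eq:krec} with $t=d^{-0.47}$.
We find that, except with probability $O(d^{-10})$,
\[
T,T'\ge\nu,\qquad |u_\nu|,|u_\nu'|\le d^{-0.305},\qquad |k_\nu|\le d^{-0.46}.
\]
So w.h.p.\ over the weights, the pairs of inputs that violate this have
probability at most $d^{-5}$. In particular, $\av{\one_{T<\nu}}\le d^{-5}$.
Splitting the averages that define $\delta_\nu$ and $A_\nu$ according to whether
$q_\nu\le d$, we also obtain
\[
\delta_\nu\le d^{-0.61}+d^{-4}+f_\nu,\qquad
\sqrt{\rho_\nu}=\|A_\nu\|_F\le(d^{-0.92}+d^{-3})^{1/2}+f_\nu .
\]
If $\nu<\bar L$, then $\delta_\nu>d^{-0.6}$ or $\sqrt{\rho_\nu}>d^{-0.45}$.
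Either inequality forces $f_\nu\ge\frac12d^{-0.6}$.
\end{proof}

\subsection{Locating the Critical Depth}

We now prove that $\nu/L_*\to1$ in probability. The exponential supermartingale
and the change of measure below are standard methods for small-noise large
deviations \cite{fw}. To pass from an average over networks to a typical
network, we use a second moment with two independent inputs, as is done for
directed polymers \cite{bolthausen}.

Put $U_n=d^{1/4}u_n$. Since $F(1+u)=1+u+au^2+O(|u|^3)$, on $\mathcal E$ we have
\begin{equation}\label{eq:U}
U_{n+1}-U_n=d^{-1/4}\big(aU_n^2+\xi_{n+1}+O(d^{-0.06})\big)\qquad(n<T\wedge\nu).
\end{equation}
Define
\[
\theta(U)=\frac{\sqrt{a^2U^4+2\kappa\lambda}-aU^2}{\kappa},\qquad
H(U)=\int_0^U\theta(z)\,dz .
\]
The function $\theta$ is positive, even, bounded and Lipschitz, and it satisfies
\begin{equation}\label{eq:HJ}
aU^2\theta(U)+\tfrac\kappa2\theta(U)^2=\lambda .
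\end{equation}
Integrating the derivative of $t(\sqrt{1+t^4}-t^2)$, and then evaluating a beta
integral, gives
\[
\int_0^\infty(\sqrt{1+t^4}-t^2)\,dt=\frac23\int_0^\infty\frac{dt}{\sqrt{1+t^4}}
=\frac{\Gamma(1/4)^2}{6\sqrt\pi}.
\]
With the substitution $U=(2\kappa\lambda/a^2)^{1/4}t$ and \eqref{eq:cstar}, we
obtain
\begin{equation}\label{eq:integrals}
H(\infty)=\lambda c_*,\qquad
\int_0^\infty\frac{dU}{aU^2+\kappa\theta(U)}=\frac34c_* .
\end{equation}

\begin{lemma}\label{lem:lower}
For each $\varepsilon\in(0,1)$, w.h.p.\ $\nu>(1-\varepsilon)L_*$.
\end{lemma}

\begin{proof}
\emph{The probability of an exit.} On $\mathcal E$ and for $n<T\wedge\nu$, we
have $|U_n|\le d^{0.05}$ and $|\xi_{n+1}|\le3d^{0.14}$. Apply Taylor's formula
to $d^{1/4}H$ and use \eqref{eq:U}. The second-order remainder is
$O(d^{-1/4}(1+U_n^4+\xi_{n+1}^2))$, so
\[
\pm d^{1/4}\big(H(U_{n+1})-H(U_n)\big)\le
X_n^\pm:=\pm\theta(U_n)(aU_n^2+\xi_{n+1})+Kd^{-0.05}(1+|\xi_{n+1}|).
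\]
By \eqref{eq:cgf} and \eqref{eq:HJ},
$\E[e^{X_n^\pm}\mid\mathcal G_n]\le e^{\lambda+o(1)}$ on $\{n<T\wedge\nu\}$. The
last term of $X_n^\pm$ contributes only a factor $1+o(1)$, because
\eqref{eq:cgf} bounds each fixed exponential moment of $|\xi_{n+1}|$. Iterating,
\[
\E\Big[\exp\Big(\sum_{n<t}X_n^\pm\Big);\ t\le T\wedge\nu\Big]\le e^{(\lambda+o(1))t}.
\]
On $\mathcal E\cap\{T=t<\nu\}$, we have $|U_t|>d^{0.05}$ and $U_0=o(1)$. By
\eqref{eq:integrals}, one of the two sums is then at least
$\lambda L_*-o(d^{1/4})$. Markov's inequality gives, uniformly in $t\le\bar L$,
\begin{equation}\label{eq:exit}
\PP(\mathcal E,\ T=t<\nu)\le\exp\big(\lambda(t-L_*)+o(d^{1/4})\big).
\end{equation}

\emph{The variance carried by inputs that exit.} Let
$\mathcal V_n\in\mathcal F_n$ be the event that $n\le\nu$ and $V_i\ge V/2$ for
all $i\le n$. By \eqref{eq:next}, Lemma~\ref{lem:neuron}(i) and induction,
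$\E[(1+q_n)^2;\mathcal V_n]\le K^{n+1}$. Hence
$\E[q_n;\mathcal V_n\setminus\mathcal E]$ is negligible by the Cauchy--Schwarz
inequality.

On $\mathcal E\cap\mathcal V_n$, the inequality $q_n>d$ forces $T<n$ and
$q_T\le2$. Also, \eqref{eq:Fbounds} and \eqref{eq:qrec} give
$1+q_{i+1}\le(C+Kd^{-0.36})(1+q_i)$ for $i<n$, so $q_n\le Ke^{\lambda(n-T)}$.
Summing \eqref{eq:exit} over $t<n$, we get
\[
\E[f_n;\mathcal V_n]\le\exp\big(\lambda(n-L_*)+o(d^{1/4})\big).
\]
By Markov's inequality and a union bound, w.h.p.\ there is no
$n\le(1-\varepsilon)L_*$ for which $\mathcal V_n$ holds and
$f_n\ge\frac12d^{-0.6}$. But $\mathcal V_\nu$ holds w.h.p.\ by
Lemma~\ref{lem:layer}(a). Lemma~\ref{lem:paths}(c) completes the proof.
\end{proof}

\begin{lemma}\label{lem:upper}
For each $\varepsilon\in(0,1)$, w.h.p.\ $\nu\le(1+\varepsilon)L_*$.
\end{lemma}

\begin{proof}
Fix a large constant $b$, depending only on $\varepsilon$. Let $\bar U$ solve
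\[
\frac{d\bar U}{dt}=a\bar U^2+\kappa\theta(\bar U),\qquad\bar U(0)=0 .
\]
By \eqref{eq:integrals}, it reaches $b$ at a time $t_b<\frac34c_*$. By
\eqref{eq:HJ},
\begin{equation}\label{eq:cost}
I:=\frac\kappa2\int_0^{t_b}\theta(\bar U)^2dt=H(b)-\lambda t_b\le\lambda(c_*-t_b).
\end{equation}
Put $n_1=\lfloor t_bd^{1/4}\rfloor$ and $n_2=\lfloor(1+\varepsilon)L_*\rfloor$.
Let $\theta_n=\theta(\bar U(nd^{-1/4}))$ for $n<n_1$, and $\theta_n=0$
otherwise. Define a function of the weights and the first input by
\[
\Lambda=\prod_{n<T\wedge\nu}\exp\big(\theta_n\xi_{n+1}-\psi_n(\theta_n)\big).
\]
Each factor has conditional mean one and bounded conditional fourth moment.
Thus $\E\Lambda=1$ and $\E\Lambda^4\le e^{Kd^{1/4}}$.

\emph{Step 1: $\av\Lambda\to1$ in probability.} We have
$\E[\av\Lambda^2]=\E[\Lambda\Lambda']$. Given $\mathcal G_n$, the $n$th factors
of $\Lambda$ and $\Lambda'$ are functions of $W^nv^n$ and $W^nv'^{\,n}$. If
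$n<\nu\wedge T\wedge T'$ and $|k_n|\le d^{-1/3}$, their product has conditional
mean at most $1+Kd^{-1/3}$ by (T4). If $n\ge\nu\wedge T\wedge T'$, at least one
factor is absent, and the conditional mean is one. The event that some $n$ falls
in neither case contributes a negligible amount, by Lemma~\ref{lem:paths}(a) and
H\"older's inequality. Hence
\[
\E[\av\Lambda^2]\le(1+Kd^{-1/3})^{n_1}+o(1)=1+o(1),
\]
while $\E\av\Lambda=1$.

\emph{Step 2: tilted inputs escape.} Let $d\QQ=\Lambda\,d\PP$. By the
Cauchy--Schwarz inequality, $\QQ(\mathcal E)\to1$. Under $\QQ$ and for
$n<T\wedge\nu$, the variable $\xi_{n+1}$ has conditional mean
$\kappa\theta_n+o(1)$ and bounded conditional variance, by \eqref{eq:cgf}.
Doob's inequality shows that, with $\QQ$-probability tending to one,
\begin{equation}\label{eq:doob}
\max_{n\le T\wedge\nu}\Big(\Big|\sum_{i<n}(\xi_{i+1}-\kappa\theta_i)\Big|
+\Big|\sum_{i<n}\theta_i(\xi_{i+1}-\kappa\theta_i)\Big|\Big)=o(d^{1/4}).
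\end{equation}
For $n\ge n_1$, the conditional law of $W^n$ is unchanged. By (T2), we may thus
also assume $|\xi_{n+1}|\le(1+q_n)d^{0.05}$ for $n_1\le n<\bar L$. Work on these
events, and suppose that $\nu>n_2$.

Let $\hat U_n=d^{-1/4}\sum_{i<n}(aU_i^2+\kappa\theta_i)$. By \eqref{eq:U} and
\eqref{eq:doob}, $U_n=\hat U_n+o(1)$ uniformly for $n\le T\wedge\nu$. Apply the
discrete Gronwall inequality up to the first time that $\hat U_n>b+1$. It gives
$\hat U_n=\bar U(nd^{-1/4})+o(1)$ for $n\le n_1\wedge T$. By
Lemma~\ref{lem:paths}(b), it follows that $T>n_1$ and $\hat U_{n_1}=b+o(1)$.
Then \eqref{eq:cgf} and \eqref{eq:doob} give
\begin{equation}\label{eq:logL}
\log\Lambda=(I+o(1))d^{1/4}.
\end{equation}

For $n_1\le n<T\wedge\nu$, we have
$\hat U_{n+1}\ge\hat U_n+\frac a2d^{-1/4}\hat U_n^2$ and
$\hat U_n\le d^{0.05}+1$. So $1/\hat U_n$ decreases by at least
$\frac a4d^{-1/4}$ in each step. For large $b$, this implies
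$T\le n_1+Kd^{1/4}/b<n_2$. Since $U_T>0$, we have $u_T>d^{-0.2}$.

For $T\le n<n_2$, the recursion \eqref{eq:qrec} gives
\[
q_{n+1}\ge F(q_n)-K(1+q_n)d^{-0.45}.
\]
If $u_n\ge d^{-0.2}$, the drift $F(q_n)-q_n\ge c\min(u_n^2,u_n)$ dominates the
error, so $u_{n+1}\ge u_n+c\min(u_n^2,u_n)$. Thus $u_n$ exceeds $1$ within
$O(d^{0.2})$ steps, and exceeds $d$ after $O(\log d)$ more. From then on,
$q_{n+1}\ge C(1-Kd^{-0.45})q_n$ by \eqref{eq:Fbounds}. Therefore
\[
\log q_{n_2}\ge\lambda\big((1+\varepsilon)c_*-t_b-K/b-o(1)\big)d^{1/4}.
\]
Choose $b$ so large that $K/b<\varepsilon c_*/2$. Then \eqref{eq:cost} and
\eqref{eq:logL} give $q_{n_2}\ge2\Lambda$. We have proved that
\begin{equation}\label{eq:Q}
\QQ(\nu>n_2,\ q_{n_2}<2\Lambda)\to0 .
\end{equation}

\emph{Step 3: comparison with the normalization.} Since $\av{q_{n_2}}=1$,
\[
\av\Lambda\le\tfrac12+\av{\Lambda\one_{q_{n_2}<2\Lambda}}.
\]
The expectation of the last term on $\{\nu>n_2\}$ is the probability in
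\eqref{eq:Q}. Hence $\PP(\nu>n_2,\ \av\Lambda>\frac34)\to0$. By Step~1,
$\PP(\nu>n_2)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}\label{app:final}

Work on the events of Lemmas~\ref{lem:layer} and \ref{lem:paths}(c), and on
those of Lemmas~\ref{lem:lower} and \ref{lem:upper} with $\varepsilon/2$ in
place of $\varepsilon$. Then $|\nu-L_*|\le\varepsilon L_*/2$ and
$f_\nu\ge\frac12d^{-0.6}$.

(a) For $N<\nu$, we have $D_N=d^{-0.6}$, and $V_N=V+O(d^{-0.6})$ by
Lemma~\ref{lem:layer}(a). Since $1/(2V)=C$, Lemma~\ref{lem:layer}(d) gives
\[
G_{n,N+1}=C\big(1+O(d^{-0.45})\big)G_{n,N}.
\]
Starting from $G_{n,n}=1$ and multiplying $O(d^{1/4})$ such factors proves (a).

(b) By Lemma~\ref{lem:layer}(b), $D_\nu\le2d^{-0.6}\le4f_\nu$. Fix a small
absolute constant $\eta\le D_*/4$. As long as $D_n<\eta$, we have
$f_{n+1}\ge1.4f_n$, and always $f_n\le1$. So there is a first layer $n_3>\nu$
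with $D_{n_3}\ge\eta$, and $n_3\le\nu+K\log d$.

We claim that $D_n\le8f_n$ for $\nu\le n\le n_3$. This holds at $n=\nu$. Suppose
it holds for $\nu\le i<n$. Since $f_{n-1}\le2D_{n-1}<2\eta$, we have
\[
D_i\le8f_i\le16\eta\cdot1.4^{\,i+1-n}\qquad(\nu\le i<n).
\]
The factors $C$ in Lemma~\ref{lem:layer}(b) and (c) cancel in the ratio $D/f$.
Hence, for small $\eta$,
\[
\frac{D_n}{f_n}\le4\exp\Big(K\sum_{i=\nu}^{n-1}D_i^{1/4}\Big)
\le4e^{K\eta^{1/4}}\le8 ,
\]
which proves the claim.

It follows that $f_{n_3}\ge\eta/8$ and $\delta_{n_3}\ge\eta/16$, while
$D_{n_3}\le2\eta$. Take $N=n_3+1$. Then $|N-L_*|\le\varepsilon L_*$,
$D_N\le4\eta$ and $f_N\ge\eta/8$. For small $\eta$, Lemma~\ref{lem:layer}(a)
gives
\[
V_N\ge V+\frac{m^2\eta}{16}-K\eta^{7/6}\ge V+\frac{m^2\eta}{32}.
\]
By Lemma~\ref{lem:layer}(d), for every $n\le N$,
\[
\frac{G_{n,N+1}}{G_{n,N}}\le\frac{1+K\eta^{3/2}+o(1)}{2V+m^2\eta/16}\le C-c_0 ,
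\]
where we first fix $\eta$ small enough and then choose $c_0\in(0,\eta/8]$.
Finally, the set $\{q_N>d\}$ has probability at most $1/d$, and it carries the
fraction $f_N\ge c_0$ of the total variance of $(x^N)_+$. \qed

\end{document}
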